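# Tight Exponential Bounds on Branch-and-Bound for Minimum-Energy Multicasting in Random Destination-Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The strong flow, cut and Steiner formulations of minimum-energy multicasting are almost exact on small random networks, especially when there are few destinations. We prove that this does not persist. Let a source and $n$ other nodes be placed uniformly at random in a square, with $k\ge4$ destinations and a fixed path loss exponent $\alpha\ge2$, and let $n/k\to\infty$. The following holds with probability bounded away from zero, and tending to one if $k\to\infty$. The relaxations miss the optimum by a constant factor, and every tree that branches on the design variables needs $\exp(\Omega(\sqrt{nk}))$ leaves, even to reach a small fixed relative tolerance. For the cut formulations, this remains true when every subproblem is strengthened by a small constant times $\sqrt{n/k}$ rounds of the Sherali–Adams or Lovász–Schrijver procedure. A simple branching rule matches the exponent up to a constant factor. In particular, four destinations require $\exp(\Omega(\sqrt n))$ leaves with constant probability, although such instances are solvable in polynomial time.

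**Keywords:** ad hoc networks; multicasting; branch-and-bound; lift-and-project; first-passage percolation

## 1 Introduction

A node in a wireless network reaches every receiver within its range by one transmission. The Minimum Energy Multicast Problem (MEMP) asks for transmission powers of least sum that carry a message from a source to a set of destinations.

Bauer, Haugland and Yuan [1] divide the integer programming models of MEMP into three classes by the strength of their relaxations. The strongest class contains the flow model **F2**, the cut model **C2**, the Steiner arborescence model **S**, and their incremental versions **ΔF2**, **ΔC2** and **ΔS**. On random planar networks with 20 nodes and 5 destinations, they found an average gap of 0.4% for this class, and no gap in 87% of the instances. This suggests that the strong models leave little work for branching on typical instances with few destinations. Complexity theory raises no objection, since for a fixed number of destinations the Dreyfus–Wagner recursion [4] solves **S** in polynomial time.

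The strong relaxation is also the linear program for minimum-energy multicast with network coding (Lun et al. [13]). Goel and Khanna [9] showed that in the plane its worst-case gap is bounded by a constant.

The closest lower bounds for random instances concern the traveling salesman problem. Frieze and Pegden [7] separated the optimal tour through $n$ random points from the Held–Karp bound, and deduced an $\exp(\Omega(n/\log^6n))$ lower bound for a class of branch-and-bound algorithms. Pegden and Sevekari [15] extended this to comb inequalities of bounded size. These proofs find many copies of a fixed configuration among the points to be connected, and each copy contributes a bounded amount to the exponent. For $k$ destinations, such an argument points to a bound exponential in $k$, which says nothing when $k$ is fixed.

We show that for $k\ge4$ and $n/k\to\infty$ the right exponent is $\sqrt{nk}$, with probability at least $1-e^{-\Omega(k)}-o(1)$ (Theorem 1). The difficulty thus comes from the relay nodes. The lower bound holds for every rule that branches on the power of one node at a time. For the cut models it survives $\Omega(\sqrt{n/k})$ rounds of lift-and-project in every subproblem. We know of no earlier superpolynomial lower bound for these formulations on random networks.

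Several ingredients are borrowed. The use of fixed configurations is from [7]. That a convex relaxation of the Euclidean Steiner problem fails on the regular pentagon was found by Bonafini [2]; see also Carioni and Pluda [3]. Path costs are controlled by a theorem of Howard and Newman [11]. Lift-and-project is handled through points that tolerate the fixing of a few variables, as in Goemans and Tunçel [10].

Section 2 defines the random model and the branching trees. Section 3 gives a deterministic lower bound in terms of bundles of parallel paths. Sections 4–5 construct a cheap bundle in a random network. Section 6 proves the upper bound and the main theorem, and Section 7 treats the weak formulations.

## 2 Preliminaries

Fix $\alpha\ge2$. The nodes $V=\{i_0,\dots,i_n\}$ are independent uniform points in a square $Q$. The scale is immaterial, and we give $Q$ area $n$. The source is $i_0$, the destinations are $D=\{i_1,\dots,i_k\}$, and the other nodes are *relays*. Put
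$$T=D\cup\{i_0\},\qquad m=\sqrt{n/k},\qquad\text{so that } km=\sqrt{nk}.$$
Constants may depend on $\alpha$. The symbol $o(\cdot)$ refers to $m\to\infty$, uniformly in $k$.

The power requirements are $c_{ij}=|i-j|^\alpha$, and $c(P)$ is the sum of the requirements along a path $P$. The *levels* of node $i$ are $0$ and the almost surely distinct numbers $c_{ij}$, $j\ne i$. A *power vector* $p$ assigns a level to each node, and $|p|=\sum_ip_i$. A *cut* is a set $S\subset V$ that contains $i_0$ but not all of $D$. Define
$$c_i(S)=\min_{j\notin S}c_{ij},\qquad \nu_S(p)=|\{i\in S:p_i\ge c_i(S)\}|.$$

PROBLEM 1. *Find a power vector $p$ of least sum $\zeta^*$ such that $\nu_S(p)\ge1$ for all cuts $S$.*

The strong models of [1] *encode* $p$ by binary variables $y_{ij}$ indicating $p_i=c_{ij}$, or by incremental variables $x_{ij}$ indicating $p_i\ge c_{ij}$. The Steiner models have further binary variables of zero cost, which the encoding sets to one. For example, the cut model is
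$$[\mathbf{C2}]\qquad\min\Big\{\sum_{i,j}c_{ij}y_{ij}\ :\ \sum_{i\in S}\ \sum_{j:\,c_{ij}\ge c_i(S)}y_{ij}\ge1\ \ \forall\text{ cuts }S,\quad y\text{ binary}\Big\},$$
to which the inequalities $\sum_jy_{ij}\le1$ may be added. Model **ΔC2** expresses the same cuts in $x$, and has the *monotonicity constraints* $x_{ij}\ge x_{il}$ for $c_{ij}<c_{il}$. We write $\zeta(\mathcal I)$ for the value of the continuous relaxation of a model $\mathcal I$.

A *box* is a product $L=\prod_iL_i$, where $L_i$ is a set of levels of $i$. A *branching tree* has the box of all power vectors at its root. The two children of a box are obtained by splitting one factor into two parts, one of which may be empty. Each binary variable is a function of a single $p_i$, so every branch-and-bound tree on these variables is a branching tree.

Let $\xi$ be a random power vector with independent components. We call $\xi$ *$t$-robust* if, for every cut $S$, the expectation of $\nu_S(\xi)$ is at least one, also after conditioning on the values of any $t$ or fewer components. Let $\zeta_t(L)$ be the infimum of $\mathbb E|\xi|$ over the $t$-robust $\xi$ with values in $L$, and $\infty$ if there is none. We omit $L$ when it is the root box. Clearly $\zeta_0(L)\le\zeta_t(L)$.

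PROPOSITION 1. *Fix some binary variables in one of the six strong models, and let $L$ be the box of power vectors whose encodings agree with the fixings. The relaxation of this subproblem has value at most $\zeta_0(L)$. For **C2** and **ΔC2**, its value after $t$ rounds of the Sherali–Adams procedure [16], or of the semidefinite Lovász–Schrijver procedure [12], is at most $\zeta_t(L)$.*

*Proof.* Let $z$ be the encoding of a $t$-robust $\xi$ with values in $L$. Then $\mathbb Ez$ has cost $\mathbb E|\xi|$, and it satisfies the fixings and the constraints of the cut model. The proofs of [1, Propositions 6 and 8–10] extend such a design by feasible flows in the other four models. This gives the first claim.

For Sherali–Adams, assign to each monomial in $z$ its expectation. A product of at most $t$ factors $z_e$ or $1-z_e$ is the indicator of an event determined by at most $t$ components of $\xi$. Its product with the slack of any constraint therefore has non-negative expectation.

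For Lovász–Schrijver, use the positive semidefinite matrix $\mathbb E[(1,z)(1,z)^{\mathsf T}]$, whose diagonal equals its first column. The column of $z_e$, and the first column minus that column, are non-negative multiples of the means of $(1,z)$ given $z_e=1$ and given $z_e=0$. Either conditioning leaves a $(t-1)$-robust vector, so induction on $t$ applies. □

## 3 Bundles of Paths

In this section the network is fixed. An *$(h,K,R)$-bundle* consists of a power vector $p$ and a multiset $\mathcal P$ of simple directed paths, such that:

- **(B1)** every node lies on at most $K$ paths, and every arc $(i,j)$ of a path has $c_{ij}\le R$;
- **(B2)** for every cut $S$ with $\nu_S(p)=0$, at least $h$ paths start in $S$ and end outside $S$.

The *value* of the bundle is
$$v=|p|+\frac1h\sum_{P\in\mathcal P}c(P)+2^\alpha R\,|\mathcal P|.$$

A node on a path can be skipped at bounded cost. We use this to show that a leaf must restrict many nodes before its bound rises far above $v$.

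PROPOSITION 2. *Let $0<\eta<1$, and suppose there is an $(h,K,R)$-bundle of value $v$ with $h\ge2K$. Let $t\le\eta h/(2K)$. Then $\zeta_t\le(1+\eta)^2v$. Moreover, a branching tree in which all leaves $L$ satisfy $\zeta_t(L)\ge B$ has at least*
$$\tfrac12\exp\big(\beta\,(B-(1+\eta)^2v)\big)$$
*leaves, where $\beta>0$ depends only on $\alpha,\eta,K$ and $R$.*

*Proof.* Call $j$ a *successor* of $i$ if it comes one or two steps after $i$ on some path. Then $c_{ij}\le2^\alpha R$. At each node where a path starts, raise $p_i$ so that it reaches all successors. This costs at most $2^\alpha R|\mathcal P|$, and we keep the name $p$ for the result. Put
$$\Lambda_i=\{p_i\}\cup\{\max(p_i,c_{ij}):j\text{ is a successor of }i\}.$$
Then $|\Lambda_i|\le2K+1$, and $|\Lambda_i|=1$ if a path starts at $i$.

*A random power vector.* Two nodes are *neighbors* if they are consecutive on a path, so a node has at most $2K$ neighbors. Mark each node independently with probability $\rho=\eta2^{-\alpha-1}$. A node is *silent* if it is marked and has no marked neighbor. For a silent node, choose $\omega_i$ uniformly and independently from $\Lambda_i$. For any other node, put $\omega_i=\max\Lambda_i$.

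Obtain $P'$ from $P\in\mathcal P$ by skipping its silent interior nodes. Silent nodes are never neighbors, so every arc $(i,j)$ of $P'$ leads to a successor of $i$. Its tail is either not silent or a start node, and hence $\omega_i=\max\Lambda_i\ge c_{ij}$.

Skipping $l$ between $i$ and $j$ adds at most $2^{\alpha-1}(c_{il}+c_{lj})$ to the cost. The expected sum of these terms along $P$ is at most $2^\alpha\rho\,c(P)=\eta c(P)/2$. By Markov's inequality, with probability at least $1/2$,
$$\sum_{P\in\mathcal P}c(P')\le(1+\eta)\sum_{P\in\mathcal P}c(P).\tag{1}$$

*The bound in a box containing $\omega$.* For a box $L$, let $F(L)=\{i:\Lambda_i\not\subseteq L_i\}$. Fix an outcome satisfying (1) and a box $L\ni\omega$. Put $w=(1+\eta)/h$, so that $Kw\le1$. Define independent components $\xi_i\in L_i$ as follows.

- If $i\in F(L)$, let $\xi_i=\omega_i$.
- Otherwise, each arc $(i,j)$ of each path $P'$ contributes probability $w$ to the level $\max(p_i,c_{ij})$. The remaining probability goes to $p_i$.

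We check that $\xi$ is $t$-robust. Since $\xi\ge p$ always holds, we need only consider a cut $S$ with $\nu_S(p)=0$. Condition on at most $t$ components. By (B1) and (B2), at least $h-Kt$ paths $P'$ leave $S$ and contain no conditioned node. Choose one leaving arc from each. If $i$ is the tail of $a$ chosen arcs, then $\xi_i\ge c_i(S)$ with probability at least $aw$, whether or not $i\in F(L)$. The conditional expectation of $\nu_S(\xi)$ is therefore at least
$$(h-Kt)w\ge(1-\eta/2)(1+\eta)\ge1.$$
Summing the expected powers and using (1), we obtain
$$\zeta_t(L)\le(1+\eta)^2v+2^\alpha R\,|F(L)|.\tag{2}$$
For the root box, $F(L)$ is empty, which proves the first claim.

*Counting the leaves.* For any fixed box $L$ and $i\in F(L)$,
$$\Pr[\omega_i\notin L_i]\ge\rho':=\frac{\rho(1-\rho)^{2K}}{2K+1}.$$
At most $4K^2+1$ nodes are within two steps of a given node in the neighbor graph. Hence $F(L)$ contains at least $|F(L)|/(4K^2+1)$ nodes that are pairwise at least three steps apart. Their components of $\omega$ are independent, so
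$$\Pr[\omega\in L]\le\exp\big(-\rho'|F(L)|/(4K^2+1)\big).$$
By (2), with probability at least $1/2$ the vector $\omega$ lies in a leaf with $2^\alpha R|F(L)|\ge B-(1+\eta)^2v$. The second claim follows with $\beta=\rho'/\big((4K^2+1)2^\alpha R\big)$. □

## 4 Fractional Networks in the Plane

We now ignore the relays and study the set $T$. For a finite set $X$ in the plane, let $\sigma(X)$ be the length of a Euclidean Steiner minimal tree. This is also the least length, in one-dimensional Hausdorff measure, of a compact connected set containing $X$. Any $j$ points in a square of side $r$ have $\sigma=O(r\sqrt j)$ [6]. In particular, $\sigma(T)=O(km)$.

A *half-network* for $T$ is a digraph whose vertices are points of $Q$ and include $T$. Its arcs are segments, each labeled *full* or *half*. Every vertex set that contains $i_0$ but not all of $D$ must be left by a full arc or by two half arcs. The *weight* of the network is the length of the full arcs plus half the length of the half arcs.

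The first lemma is the pentagon example [2, 3] in the directed form that we need.

LEMMA 1. *Let $v_0,\dots,v_4$ be the vertices of a regular pentagon of side 1. Then $\sigma(\{v_0,\dots,v_4\})>3.891$. On the other hand, the pentagon contains a system of half arcs of weight less than $3.886$ with two arc-disjoint paths from $v_0$ to each other vertex.*

*Proof.* Let $o$ be the center, and let $e_j$ be the apex of the equilateral triangle erected outward on $v_jv_{j+1}$. Then $|oe_j|=b:=(\cot36^\circ+\sqrt3)/2$. Let $s_j$ be the Fermat point of the triangle $ov_jv_{j+1}$. The three segments from $s_j$ to its corners have total length $b$. Orient the 15 segments as
$$v_0\to s_0,s_4;\qquad s_0\to v_1,o;\qquad s_4\to v_4,o;\qquad o\to s_j\to v_j,v_{j+1}\quad(j=1,2,3).$$
The weight is $5b/2=3.8855\ldots$. The paths to $v_1$ are $v_0s_0v_1$ and $v_0s_4os_1v_1$. Those to $v_2$ are $v_0s_0os_1v_2$ and $v_0s_4os_2v_2$. The vertices $v_3$ and $v_4$ are symmetric.

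A Steiner minimal tree lies in the pentagon and has no crossings. Allowing edges of length zero, it is a plane tree with inner degrees three and five leaves in cyclic order. Up to rotation, it therefore joins $v_1,v_2$ to a point $x$, joins $v_3,v_4$ to a point $x'$, and joins $x,x',v_0$ to a point $y$.

Ptolemy's inequality gives $|xv_1|+|xv_2|\ge|xe_1|$, and similarly for $x'$. Let $e$ be the apex of the equilateral triangle on $e_1e_3$ facing away from $v_0$. By one more application, the length of the tree is at least
$$|ye_1|+|ye_3|+|yv_0|\ge|ev_0|=\frac1{2\sin36^\circ}+2b\sin78^\circ=3.8911\ldots\qquad\square$$

To use this inside a larger tree, we need a configuration whose saving exceeds the cost of fencing it in.

LEMMA 2. *The unit square contains a connected finite union $W$ of segments, a finite family of regular pentagons that each have a vertex in $W$, and a finite set $X$ consisting of pentagon vertices and points of $W$, such that $\sigma(X)\ge w_0+24$. Here $w_0$ is the length of $W$ plus the weights of the systems of Lemma 1 in all the pentagons.*

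*Proof.* Let $J=10^5$ and $s=1/(20J)$. Divide the square into $J^2$ equal subsquares. Center in each a pentagon of side $s$ with one vertex pointing straight down, and join this vertex to the bottom of the subsquare by a vertical *stem*. Let $W$ consist of the stems and the boundaries of the subsquares, and let $|W|$ be its length.

Let $X_1\subset X_2\subset\cdots$ consist of all pentagon vertices together with finite subsets of $W$ whose union is dense in $W$. By the theorems of Blaschke and Gołąb [5, Chapter 3], a subsequence of their Steiner minimal trees converges to a compact connected set $\Gamma$ of length at most $\lim_j\sigma(X_j)$. This set contains $W$ and all pentagon vertices.

We claim that $\Gamma\setminus W$ has length at least $3.891s$ in each subsquare. Otherwise, some circle about the center, with radius in $(s,5s)$, misses $\Gamma\setminus W$. This circle meets $\Gamma$ in a single point of the stem, so the part of $\Gamma$ in the closed disc is connected. Map this part to the filled pentagon by nearest-point projection. The map does not increase distances, fixes the five vertices, and sends the stem to a point. The image connects the vertices and has length less than $3.891s$, contrary to Lemma 1.

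Since $sJ^2=5000$, we get $\lim_j\sigma(X_j)\ge|W|+3.891\cdot5000\ge w_0+25$. Take $X=X_j$ for a large $j$. □

PROPOSITION 3. *There are constants $\delta_0\in(0,1)$ and $C_0$ such that, for every $k\ge4$, with probability at least $1-e^{-\delta_0k}$ the set $T$ has a half-network with the following properties:*

1. *Its weight is at most $\sigma(T)-\delta_0km$, and it has at most $C_0k$ arcs.*
2. *Each half arc has length between $\delta_0m$ and $C_0m$, and is at distance at least $\delta_0m$ from the boundary of $Q$.*
3. *Each disc of radius $m$ meets at most $C_0$ half arcs.*

*Proof.* Suppose first that $k\ge|X|$. Divide $Q$ into $\lceil\sqrt k\rceil^2$ square cells of side $2u$, where $m/4\le u\le m/2$. Center in each cell a copy of the configuration of Lemma 2, scaled by $u$. A cell is *special* if it does not contain the source, and its destinations can be matched bijectively to its copy of $X$ at distances at most $u/(4|X|)$.

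The expected number of destinations in a cell is between $1/4$ and $1$. Hence a cell is special with probability at least some constant $\pi_0>0$. Moving one point of $T$ changes the number of special cells by at most two. By McDiarmid's inequality [14], there are at least $\pi_0k/2$ special cells with probability at least $1-e^{-\pi_0^2k/16}$.

Take a Steiner minimal tree for $T$. Its part inside a special cell, together with the cell boundary and the matching segments, is a connected set containing the copy of $X$. This part therefore has length at least $u(\sigma(X)-8.25)$. Replace it by

- the cell boundary, the copy of $W$, and a segment of length $u/2$ joining them;
- the systems of Lemma 1, rooted at the pentagon vertices in $W$;
- the matching segments, as full arcs directed to the destinations.

These have weight at most $u(w_0+8.75)$, so each special cell saves at least $7u$.

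The rest of the tree, together with the first item from all special cells, is connected. It has $O(k)$ segments and junctions, because a tree edge of length $\ell$ meets $O(1+\ell/m)$ cells. Subdivide it at the required vertices, take a spanning tree, and orient this away from $i_0$ as full arcs. Every destination is now reached by a path of full arcs, or by two paths that share no half arc. We thus have a half-network with properties 1–3.

If $4\le k<|X|$, center in $Q$ a pentagon of side $a=\sqrt n/10$. With probability bounded below by a positive constant, each $i_j$ with $j\le4$ is within $a/(1000(k+1))$ of $v_j$, and the other destinations are as close to $v_1$. Then $\sigma(T)\ge3.890a$. Joining the points to their vertices by full arcs gives a half-network of weight at most $3.887a$. As $k$ is bounded in this case, it remains only to choose $\delta_0$ small and $C_0$ large. □

## 5 Random Relay Nodes

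Given a Poisson process in the plane, let $\theta(x,y)$ be the least cost $c(P)$ of a path through its points, from the point nearest to $x$ to the point nearest to $y$. For unit intensity, Howard and Newman [11, Theorem 2.2] prove a concentration inequality with the following consequence. There are constants $\mu,a,a',C>0$ and $a''<1$ such that, with $\ell=|xy|\ge1$,
$$\Pr\big[\,|\theta(x,y)-\mu\ell|\ge\ell^{a''}\big]\le C\exp(-a\ell^{a'}).$$

We use processes $\Pi^+$ and $\Pi^-$ with intensities $1\pm m^{-1/2}$. By scaling, for each fixed $\eta>0$ and all large $m$, both satisfy
$$\Pr\big[\,|\theta(x,y)-\mu\ell|\ge\eta\mu\ell\,\big]\le C_\eta\,\ell^{-20}.\tag{3}$$
If $u$ is a point of the process and $|uz|\le1$, then the point nearest to $z$ is within distance 2 of $u$. Hence
$$\theta(z,u)\le2^\alpha.\tag{4}$$

By Chebyshev's inequality for the number of points in $Q$, we can couple $\Pi^+$ with $V$ so that $V\subseteq\Pi^+$ with probability $1-o(1)$. Likewise, we can take $\Pi^-$ independent of $T$ so that $\Pi^-\cap Q$ consists of relays with probability $1-o(1)$.

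PROPOSITION 4. *For each fixed $\eta\in(0,1)$, with probability $1-o(1)$,*
$$\zeta^*\ge(1-\eta)\mu\,\sigma(T)-\eta km.$$

*Proof.* We work with $\Pi^+$. Consider the $O(n)$ integer points within distance 1 of $Q$. Call a pair $z,z'$ of them *fast* if $|zz'|\ge\sqrt m$ and $\theta(z,z')<(1-\eta)\mu|zz'|$. By (3), the expected sum of $|zz'|$ over all fast pairs is $O(nm^{-17/2})=o(k)$. With probability $1-o(1)$, this sum is at most $k$ and $V\subseteq\Pi^+$. We may also assume $\zeta^*\le\mu\sigma(T)=O(km)$, since otherwise there is nothing to prove.

An optimal $p$ supports an arborescence rooted at $i_0$ that contains $D$ and has all its leaves in $D$. The nodes with at least two children have at most $2k$ children in total. Delete the arcs leaving these nodes, and cut the remaining paths at the destinations. This leaves at most $3k$ paths. Their arcs have distinct tails, so their total cost is at most $\zeta^*$.

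Replace each such path $P$, from $u$ to $u'$, by the polygonal line $uzz'u'$, where $z$ and $z'$ are the integer points nearest to $u$ and $u'$. Unless $|zz'|<\sqrt m$ or the pair is fast, (4) gives
$$(1-\eta)\mu|zz'|\le c(P)+2^{\alpha+1}.$$

A node $i$ with $a_i\ge2$ children has them all within distance $r_i=p_i^{1/\alpha}$. Join it to them by a tree of length $O(r_i\sqrt{a_i})$. Since $r_i^2\le1+p_i$, the Cauchy–Schwarz inequality bounds the total length of these trees by $O(\sqrt{k(k+\zeta^*)})=O(k\sqrt m)$.

The union of the lines and trees is connected and contains $T$. Each fast segment counts only once in its length. Hence
$$\sigma(T)\le\frac{\zeta^*}{(1-\eta)\mu}+O(k\sqrt m).\qquad\square$$

In the other direction, we turn each full arc into one path, and each half arc into a number of parallel paths proportional to $m$.

PROPOSITION 5. *There is a constant $C_1$ such that, for each fixed $\eta\in(0,1/10)$, the following statements hold.*

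1. *With probability $1-o(1)$, $\zeta^*\le\mu\sigma(T)+C_1\eta km$.*
2. *There are constants $K,R,\gamma>0$ with the following property. Given any $T$ that has a half-network as in Proposition 3, of weight $w_1$, with conditional probability $1-o(1)$ there is an $(h,K,R)$-bundle with $h\ge\gamma m$ and value at most $\mu w_1+C_1\eta km$.*

*Proof.* Fix $T$ and put $\Pi=\Pi^-\cap Q$. Let $q(x)$ be the point of $\Pi$ nearest to $x\in Q$, and let $\tau(x,y)$ be the least cost of a path in $\Pi$ from $q(x)$ to $q(y)$. On the event $\Pi=\emptyset$, which has probability $o(1)$, we take all these costs and distances to be zero.

We have $\Pr[|x-q(x)|>r]\le e^{-\Omega(r^2)}$. Following the points $q(z)$, as $z$ moves along $xy$ in steps of length at most one, gives
$$\big(\mathbb E\,\tau(x,y)^2\big)^{1/2}=O(1+|xy|).\tag{5}$$

*Open segments.* Let $xy$ be a segment of length $\ell$. Its *disc* has center $x$ and radius $3\ell$, and we assume that it lies in $Q$. The segment is *open* if $|x-q(x)|\le\ell$, $|y-q(y)|\le\ell$, and some path within the disc joins $q(x)$ to $q(y)$ at cost at most $(1+\eta)\mu\ell$. Otherwise it is *closed*. This depends only on the points of $\Pi$ in the disc.

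The probability of being closed tends to zero as $\ell\to\infty$, uniformly for large $m$. Indeed, with probability tending to one, the two distance conditions hold and, by (3),

- $\theta(x,y)<(1+\eta)\mu\ell$, and
- $\theta(x,z)\ge(1-\eta)\mu|xz|$ for all integer points $z$ with $|xz|\ge3\ell-1$.

By (4), every point $u$ of $\Pi^-$ outside the disc then has $\theta(x,u)>(1+\eta)\mu\ell$, provided $\ell$ is large. A cheapest path from $q(x)$ to $q(y)$ therefore stays in the disc.

*Full arcs.* Represent a full arc $ab$ by a path of cost $\tau(a,b)$. To estimate this cost, move $a$ and $b$ by $O(\sqrt m)$ so that both are at distance at least $3\sqrt m$ from the boundary of $Q$. Cut the new segment into pieces of length $\sqrt m$ and one shorter piece. Apply (5) to the two moves and to the short piece. Apply (5) with the Cauchy–Schwarz inequality to the closed pieces. We obtain
$$\mathbb E\max\{0,\ \tau(a,b)-(1+\eta)\mu|ab|\}\le o(1)\,|ab|+O(\sqrt m).$$
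We also use the *terminal arcs* $(i_0,q(i_0))$ and $(q(d),d)$, $d\in D$, whose expected total cost is $O(k)$.

There are $O(k)$ full arcs, of total length $O(km)$. By Markov's inequality, with probability $1-o(1)$ their paths and the terminal arcs cost at most $(1+\eta)\mu$ times that length, plus $\eta km$. Applied to a Steiner minimal tree for $T$, this proves statement 1.

*Half arcs.* We choose a large constant $M$, and afterwards a small constant $\gamma$. Put
$$N=\lfloor\gamma m\rfloor,\qquad h=2\lceil(1-\eta)N\rceil,$$
so that $h\ge\gamma m$ for large $m$. For each half arc $ab$, draw a rectangular grid with $N$ rows at spacing $\eta M$, one of which is $ab$. The first column passes through $a$, the last passes through $b$, and the column spacing is between $M$ and $2M$. For small $\gamma$ and large $m$, the discs of all grid edges are within distance $\delta_0m$ of $ab$, and hence lie in $Q$.

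Each disc meets at most $K_0$ discs of the same grid, itself included, where $K_0$ depends only on $\eta$. Let $\varphi$ bound the probability that a grid edge is closed. Any $j$ edges include at least $j/K_0$ with disjoint discs, so all $j$ are closed with probability at most $\varphi^{j/K_0}$. Choose $M$ so large that $\varphi^{\eta/K_0}\le1/12$.

We now use a Peierls argument. A minimal edge set separating the first column from the last is a top-to-bottom path in the dual grid. It has $s\ge N$ edges, and there are $O(m)3^s$ such sets of size $s$. The probability that some such set has more than a fraction $\eta$ of its edges closed is at most
$$O(m)\sum_{s\ge N}3^s2^s\varphi^{\eta s/K_0}=O(m2^{-N})=o(1).$$
Otherwise, Menger's theorem gives $h/2$ edge-disjoint open grid paths from the first column to the last. Replace each grid edge by the path that makes it open, erase cycles, and put the resulting $h/2$ paths in $\mathcal P$.

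All arcs on these paths cost at most $R=4\mu M$. A node lies in at most $K_0$ discs of one grid, and in discs of at most $C_0$ grids. Thus (B1) holds with $K=C_0K_0$. The total length of the grid is at most
$$N|ab|+(|ab|/M+1)N\eta M\le(1+2\eta)N|ab|.$$
Hence the contribution of $ab$ to $h^{-1}\sum_Pc(P)$ is at most
$$\frac{(1+\eta)(1+2\eta)}{1-\eta}\cdot\frac{\mu|ab|}2.\tag{6}$$

*Joining the ends.* The paths start within distance $2M$ of the first column. Consider the rectangle of width $4M$ and length $N\eta M+4M$ centered on this column. Order the points of $\Pi$ in it along the column, and join consecutive points by arcs in both directions. Also join $q(a)$, in both directions, to the one among them that is nearest to $a$. Call the resulting strongly connected digraph a *bar*. Build a second bar at $b$.

The projections of the points on the axis of the rectangle form a one-dimensional Poisson process, and an arc across a gap $g$ costs at most $(g+4M)^\alpha$. The two arcs at $q(a)$ cost at most $N$ with probability $1-o(1)$. By the law of large numbers, a bar therefore costs at most $C'N$ with probability $1-o(1)$, where $C'$ depends on $M$ and $\eta$ but not on $\gamma$. There are at most $C_0k$ half arcs. We can thus choose $\gamma$ so that all bars within this cost bound, together with the term $2^\alpha R|\mathcal P|$, contribute at most $\eta km$.

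If the grid or a bar of a half arc fails to meet these bounds, discard them and represent the arc as if it were full. This happens with probability $o(1)$ for each arc. By (5) and the Cauchy–Schwarz inequality, the expected total cost of these replacements is $o(km)$. It is thus at most $\eta km$ with probability $1-o(1)$.

*The bundle.* Let $p$ be the least power vector supporting the terminal arcs, the bars, and the paths of all arcs represented as full. Then $|p|$ is at most the sum of their arc costs. With (6), the value of $(p,\mathcal P)$ is at most $(1+O(\eta))\mu w_1+3\eta km$. Since $w_1=O(km)$, this is the required bound.

To verify (B2), let $S$ be a cut with $\nu_S(p)=0$, and let $U$ be the set of vertices $a$ of the half-network with $q(a)\in S$. Because of the terminal arcs, $U$ contains $i_0$ and omits a destination. No arc represented as full leaves $U$. Hence two half arcs that have kept their grids leave $U$. For each of them, the first bar lies in $S$ and the second lies outside $S$. Their $h$ paths start in $S$ and end outside it. □

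## 6 Size of the Branch-and-Bound Tree

We first give the upper bound, which holds for every $k$.

PROPOSITION 6. *Let $\kappa=(4\pi)^{\alpha/2}$. With probability at least $1-2/n$, model **ΔC2** has a branch-and-bound tree with at most $n(n+1)e^{\kappa\zeta^*}+1$ leaves, in which the relaxation of every leaf is infeasible or has value at least $\zeta^*$. The same holds for **ΔF2** with the monotonicity constraints added.*

*Proof.* For an arborescence $A$ rooted at $i_0$, let $\mathrm{pow}(A)$ be the least total power supporting its arcs. Each subproblem carries such an arborescence, in which some nodes are *finished*. Initially $A$ consists of the unfinished node $i_0$.

If $\mathrm{pow}(A)<\zeta^*$, the node set of $A$ is a cut. If in addition some $i\in A$ is unfinished, let $j$ be the node outside $A$ nearest to $i$, and branch on $x_{ij}$. In the branch $x_{ij}=1$, add the arc $(i,j)$ to $A$. In the branch $x_{ij}=0$, declare $i$ finished.

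By monotonicity, the relaxation has value at least $\mathrm{pow}(A)$. If all nodes of $A$ are finished and they form a cut, that cut has capacity zero. The leaves are therefore as required.

After branching on $x_{ij}$, the arc $(i,j)$ occurs in all arborescences of one branch and in none of the other. Thus the subproblems carrying a given $A$ lie on one path of the tree, and at most $n+1$ of them are branched on. The number of branchings is consequently at most $(n+1)e^{\kappa\zeta^*}Z$, where
$$Z=\sum_Ae^{-\kappa\,\mathrm{pow}(A)}$$
and the sum is over all arborescences rooted at $i_0$.

To bound $\mathbb EZ$, sum over ordered rooted trees, dividing by $a!$ at each node with $a$ children. A tree with $j$ arcs has at most $n^j$ labelings, and each node position has density at most $1/n$. Integrating from the leaves upward, a node with $a\ge1$ children contributes at most
$$\frac1{a!}\int_{(\mathbb R^2)^a}e^{-\kappa\max_l|x_l|^\alpha}\,dx=\frac{\pi^a\,\Gamma(1+2a/\alpha)}{a!\,\kappa^{2a/\alpha}}\le4^{-a}.$$
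Hence $\mathbb EZ\le\sum_{j\ge0}\frac1{j+1}\binom{2j}j4^{-j}=2$, and $Z\le n$ with probability at least $1-2/n$. □

THEOREM 1. *For each $\alpha\ge2$ there are constants $\varepsilon,\delta>0$ and $C$ with the following property. Let $k\ge4$ and $t=\lfloor\delta\sqrt{n/k}\rfloor$. With probability at least $1-e^{-\delta k}-o(1)$, where $o(1)$ tends to zero as $n/k\to\infty$:*

1. *$\zeta_t\le(1-\varepsilon)\zeta^*$.*
2. *Every branching tree in which all leaves satisfy $\zeta_t(L)\ge(1-\varepsilon)\zeta^*$ has at least $\exp(\delta\sqrt{nk})$ leaves.*
3. *Some branch-and-bound tree for **ΔC2**, using only the continuous relaxation, proves the bound $\zeta^*$ with at most $\exp(C\sqrt{nk})$ leaves.*

*Proof.* Statement 1 of Proposition 5 gives $\zeta^*\le C_2km$ with probability $1-o(1)$, for a constant $C_2$. Since $km\ge\sqrt n$, Proposition 6 then gives statement 3.

By Propositions 3–5, with probability at least $1-e^{-\delta_0k}-o(1)$ there is an $(h,K,R)$-bundle with $h\ge\gamma m$ and value $v$, such that
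$$(1+\eta)^2v\le\mu\sigma(T)-\mu\delta_0km+O(\eta km),\qquad \zeta^*\ge\mu\sigma(T)-O(\eta km).$$
The implied constants do not depend on $\eta$. Fix $\eta$ so small that $(1+\eta)^2v\le\zeta^*-\mu\delta_0km/2$. This also fixes $K$, $R$ and $\gamma$. With $\varepsilon=\mu\delta_0/(4C_2)$, we obtain
$$(1-\varepsilon)\zeta^*-(1+\eta)^2v\ge\mu\delta_0km/4.$$
For large $m$, statements 1 and 2 now follow from Proposition 2, with
$$\delta=\min\{\delta_0,\ \eta\gamma/(2K),\ \beta\mu\delta_0/8\}.\qquad\square$$

COROLLARY 1. *Under the assumptions and with the probability of Theorem 1, branch-and-bound on the binary variables of any of the six strong models needs at least $\exp(\delta\sqrt{nk})$ leaves to reach relative tolerance $\varepsilon$. This holds for every branching rule, even if an optimal solution is known in advance. For **C2** and **ΔC2**, it also holds when each subproblem is bounded by $\lfloor\delta\sqrt{n/k}\rfloor$ rounds of Sherali–Adams or semidefinite Lovász–Schrijver.*

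*Proof.* At termination, every leaf is infeasible or has a bound of at least $(1-\varepsilon)\zeta^*$. Apply Proposition 1 and Theorem 1. □

## 7 The Weak Formulations

The weak model **F1** of [1] requires a unit flow from $i_0$ to each destination, where arc $(i,j)$ has capacity $\sum_{l:\,c_{il}\ge c_{ij}}y_{il}$. In the experiments of [1], which use $\alpha=2$, its gap was largest when the destinations were few. On the event used to prove Theorem 1, $\zeta^*$ has order $km$. The next bound therefore shows that this gap is unbounded as $n/k$ grows.

PROPOSITION 7. *If $\alpha=2$ and $m\ge2$, then $\mathbb E\,\zeta(\mathbf{F1})=O(k\log m)$.*

*Proof.* For $u\in T$, let $A_j(u)$ consist of the $2^j$ nodes nearest to $u$, including $u$. Its expected squared diameter is $O(2^j)$. Put $J=\lfloor\log_2m^2\rfloor$. Orient a Euclidean minimum spanning tree of $T$ away from $i_0$. Its degrees are at most six, and its squared edge lengths sum to $O(n)$ [8].

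For each tree arc $(u,u')$, send a unit of flow through the sets
$$A_0(u),\dots,A_J(u),A_J(u'),\dots,A_0(u').$$
Between consecutive sets $A$ and $A'$, each node of $A$ sends $1/(|A||A'|)$ to each node of $A'$, with loops ignored. To support this, add $1/(|A||A'|)$ to $y_{il}$ for each $i\in A$, where $l$ is the node of $A'$ farthest from $i$. The cost of the step is at most $\mathrm{diam}(A\cup A')^2/|A'|$.

The steps within the sequence of one terminal have expected cost $O(1)$ each, and each is used at most six times. The middle steps have expected total cost $O(k+n/m^2)=O(k)$. The resulting capacities admit a unit flow along every tree arc, and hence from $i_0$ to every destination. This remains true when variables exceeding one are reduced to one. □

## 8 Conclusions

For random planar networks with $k\ge4$ destinations and $n/k\to\infty$, the smallest tree that certifies a small fixed tolerance by branching on node powers has $\exp(\Theta(\sqrt{nk}))$ leaves. This holds with probability at least $1-e^{-\delta k}-o(1)$. Choosing another of the strong models or another branching rule can improve on Proposition 6 only by a constant factor in the exponent. The same is true of $\delta\sqrt{n/k}$ rounds of lift-and-project on the cut models.

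The constants obtained here are extremely small, so the theorem makes no numerical prediction for networks of the size tested in [1]. It does not cover general cutting planes, disjunctions involving several nodes, or lift-and-project applied to the models with flow variables. The cases of two or three destinations, and of broadcasting, remain open.
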